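# Sharp Bounds on Probabilities of Causation By Merging Datasets With Multi-Valued Treatments and Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of Causation (PoC) describe how one individual would respond to several treatments, and a randomized trial can in general only bound them. An external dataset that records the same outcome with a different variable, but not the treatment, can narrow these bounds. Symbolic bounds for this scenario were known for a binary treatment, with no hidden confounding, and with the external variable equally prevalent in both populations. Here we remove all three restrictions. For a binary outcome and any number of treatments, we give sharp symbolic bounds on the probability of every conjunction of potential outcomes. The external assignment probabilities and the target prevalences need only be bounded from below. Once three treatments are involved, merging can tighten both ends of the interval. Finally, if both datasets record a three-valued outcome, computing the sharp bounds is P-hard.

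## 1 Introduction

Deciding whether a drug is responsible for a patient's side effect requires comparing outcomes of the same individual under different treatments. The Probabilities of Causation formalize such comparisons (Pearl 2009). Since each individual receives only one treatment, even a randomized trial identifies them only partially.

Tian and Pearl (2000) found the sharp bounds for binary variables, and Dawid, Musio and Murtas (2017) narrowed them using covariates. For multi-valued variables, Li and Pearl (2024) gave recursive bounds, Shu, Wang and Li (2026) gave closed forms, and Shu and Li (2026) proved these closed forms sharp. Shu, Lei and Li (2026) and Xie and Li (2026) add covariate information. These works rely on data in which the treatment is recorded. In our scenario, a *target* dataset records a randomized treatment $X$ and an outcome $Z$, while an *external* dataset records $Z$ and another treatment or covariate $Y$, but not $X$.

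For example, suppose a trial compares a placebo with two doses of a medication, and a biobank reports the frequency of a side effect by genotype. The biobank's members took unrecorded doses chosen by their physicians, and their genotype frequencies may differ from those in the trial. What does the biobank tell us about the share of patients who would have the side effect under both doses, but not under the placebo?

Gresele et al. (2022) showed that such merging restricts counterfactuals. Sani, Mastakouri and Janzing (2023) observed that $Y$ cannot be more informative about $Z$ than the individual's response type is. They derived mutual information inequalities that are necessary but in general not sufficient. The closest work is Sani and Mastakouri (2023), who obtained symbolic bounds for $Y$ of any cardinality. They require a binary $X$, no hidden confounding, and equal prevalence of $Y$, and they leave the removal of the last assumption open. Our example violates all three.

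**Structure and Contributions** §2 fixes notation and §3 recalls the existing bounds. In §4.1 we give sharp symbolic bounds for any number of treatments and any conjunction of potential outcomes. In §4.2 we give our main result, Theorem 3, which characterizes the whole identified set and extends these bounds to hidden confounding and prevalence shift. §4.3 adds observed covariates, §4.4 treats multi-valued outcomes, and §5 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries

We work with structural causal models (SCMs) as in Pearl (2009). The trial treatments are $1,\dots,K$, and $Z$ is binary until §4.4. The variable $Y$ is not a descendant of $X$, and the external dataset contains its levels $0,\dots,N$. Write $Z_x$ for the outcome under $do(X=x)$. The vector $R=(Z_1,\dots,Z_K)$ is the *response type* (Balke and Pearl 1994), and $R_J$ is its restriction to a set $J$ of treatments.

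Let $P^T$ and $P^E$ denote the target and external distributions. The datasets supply
$$a_x=P^T(Z=1\mid X=x),\qquad g_y=P^E(Z=1\mid Y=y).$$
Randomization gives $a_x=P^T(Z_x=1)$. We number the treatments so that $a_1\le\dots\le a_K$. We write $u_+=\max\{u,0\}$ and $q(J)=\sum_{x\in J}q_x$.

## 3 Probabilities of Causation

For disjoint sets $A,B$ of treatments, not both empty, define
$$PNS(A,B)=P^T(Z_x=1\text{ for all }x\in A,\ \ Z_x=0\text{ for all }x\in B).$$
The classical Probability of Necessity and Sufficiency is $PNS=PNS(\{x\},\{x'\})$. Under randomization, the Probabilities of Necessity and of Sufficiency are $PNS/a_x$ and $PNS/(1-a_{x'})$, so sharp bounds transfer to them.

The target dataset alone gives the Fréchet bounds
$$\Big(1-\sum_{x\in A}(1-a_x)-\sum_{x\in B}a_x\Big)_+\le PNS(A,B)\le UB_0,$$
where $UB_0$ is the least of the numbers $a_x$ $(x\in A)$ and $1-a_x$ $(x\in B)$.

Let $K=2$, and suppose the external population receives the treatments at random with probabilities $\underline q\le\bar q$. If $Y$ has the same distribution $(\rho_y)$ in both populations, Theorem 3 of Sani and Mastakouri (2023) states that
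$$(a_x-a_{x'})_+\le PNS\le\min\begin{bmatrix}a_x-\underline q^{-1}\sum_y\rho_y(g_y-\bar q)_+\\[2pt] 1-a_{x'}-\underline q^{-1}\sum_y\rho_y(\underline q-g_y)_+\end{bmatrix}.\tag{1}$$
Their Theorem 6 applies (1) within the strata of an observed confounder.

## 4 Merging Target and External Datasets

We assume *invariance*: the law of $R$ given $Y=y$ is the same in both populations. Theorems 1–3 also hold if only the probabilities $P(Z_x=1\mid Y=y)$ are invariant, as in Sani and Mastakouri (2023). Their validity uses only this weaker assumption, and the models attaining the bounds satisfy the stronger one.

The *identified set* $\mathcal P$ consists of the target laws of $R$ in all pairs of SCMs that satisfy the stated assumptions and reproduce both datasets. The datasets are *compatible* if $\mathcal P\ne\emptyset$, and all bounds below are for compatible datasets. Bounds are *sharp* if both endpoints are attained.

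### 4.1 Merging Datasets With Randomized Treatments

Suppose first that, in the external population, $X$ is independent of $(Y,R)$ with known probabilities $q_x>0$. Suppose also that $\rho_y=P^T(Y=y)>0$ is known. It need not equal $P^E(Y=y)$. The external dataset enters our bounds only through
$$\Phi(t)=\sum_y\rho_y(g_y-t)_+.\tag{2}$$
For a set $J$ of treatments, put $\mu_J=\sum_{x\in J}q_xa_x$ and
$$\Phi_J(t)=\max_{0\le i\le K}\Big\{\Phi\Big(t+\sum_{x\notin J,\,x>i}q_x\Big)-\sum_{x\notin J,\,x\le i}q_xa_x\Big\},\qquad \Theta_J(t)=\Phi_J(t)+t-\mu_J.$$
Passing from $\Phi$ to $\Phi_J$ removes as much of the variation in $g_y$ as the treatments outside $J$ can explain.

**Theorem 1.** *Let $J=\{x,x'\}$ with $x\neq x'$, and let $\underline q\le\bar q$ be the numbers $q_x,q_{x'}$ in increasing order. For any $K$, the following bounds are sharp:*
$$(a_x-a_{x'})_+\le PNS\le\min\begin{bmatrix}a_x-\Phi_J(\bar q)/\underline q\\ 1-a_{x'}-\Theta_J(\underline q)/\underline q\end{bmatrix}.$$

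For $K=2$ this is (1). The lower bound is that of the target dataset alone, which extends Proposition 4 of Gresele et al. (2022). This is no longer so for general conjunctions.

**Theorem 2.** *Let $J=A\cup B$. The sharp bounds on $PNS(A,B)$ are*
$$LB=\big(\Lambda_1(A)+\Lambda_0(B)-1\big)_+,$$
$$UB=\min\left\{UB_0,\ \min_{\alpha,\beta}\frac{H_A(\alpha)+H_B(q(B)-\beta)-\Phi_J(q(A)-\alpha+\beta)}{\min\{\alpha,\beta\}}\right\}.$$

*In $UB$, the quantity*
$$H_I(u)=\min\Big\{\sum_{x\in I}w_xa_x:\ 0\le w_x\le q_x,\ \sum_{x\in I}w_x=u\Big\}$$
*is obtained by filling the $w_x$ in increasing order of $x$. The numbers $\alpha\in(0,q(A)]$ and $\beta\in(0,q(B)]$ both range over the finite set $\mathcal K$ of partial sums $q(\{x\in A:x\le i\})$ and $q(\{x\in B:x>i\})$, $0\le i\le K$. An empty minimum is $+\infty$.*

*In $LB$, list $B$ as $b_1,\dots,b_n$ with $\sigma_i=q_{b_i}$ nondecreasing. Then*
$$\Lambda_0(B)=\max_{1\le j\le l\le n}\Big\{\frac{\Theta_B(\sigma_j)}{\sigma_j}-\sum_{i<j}\Big(\frac1{\sigma_i}-\frac1{\sigma_{i+1}}\Big)G_{il}\Big\},$$
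*where, with $F_B(I)=\mu_I-\Phi_B(q(B\setminus I))$,*
$$G_{il}=\min_{0\le h\le K}F_B\big(\{b_1,\dots,b_i\}\cup\{x\in B:x\le h,\ x\ne b_l\}\big).$$
*The quantity $\Lambda_1(A)$ is $\Lambda_0(A)$ computed after replacing $a_x,g_y$ by $1-a_x,1-g_y$ and reversing the numbering of the treatments. We set $\Lambda_0(\emptyset)=\Lambda_1(\emptyset)=1$.*

The upper bound contains at most $|J|^2$ fractions, whatever the cardinality of $Y$. If all $q_x$ equal $\sigma$ and $A,B\ne\emptyset$, the ingredients of the lower bound reduce to $\Lambda_0(B)=\Theta_B(\sigma)/\sigma$ and $\Lambda_1(A)=\Phi_A(q(A)-\sigma)/\sigma$.

### 4.2 Unknown Assignment Mechanisms and Prevalences

In §4.1, compatibility forces $\sum_y\rho_yg_y=\sum_xq_xa_x$. If $K=2$ and $a_1\ne a_2$, this identity determines $q$. The assignment parameter $\delta_X$ of Sani and Mastakouri (2023) then has only one admissible value. To express uncertainty about the two mechanisms, we assume only the *floors*
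$$P^E(X=x\mid Y,R)\ge q_x>0,\qquad P^T(Y=y)\ge\rho_y>0.\tag{3}$$

The remaining assignment probability $\epsilon=1-\sum_xq_x$ may depend arbitrarily on $Y$ and on hidden causes of $Z$. It may go to trial treatments or to treatments outside the trial. The remaining prevalence $1-\sum_y\rho_y$ may fall on any level of $Y$, including one that the external dataset lacks. Restrictions on latent assignment probabilities are familiar from Tan (2006) and Masten and Poirier (2018).

**Theorem 3.** *Assume (3). Put $S=\sum_xq_xZ_x$ and $\mu=\sum_xq_xa_x$, and replace (2) by*
$$\Phi(t)=\max\Big\{\sum_y\rho_y(g_y-\epsilon-t)_+,\ \ \mu-t+\sum_y\rho_y(t-g_y)_+\Big\}.\tag{4}$$

*(a) A law of $R$ with means $a_x$ belongs to $\mathcal P$ if and only if $\mathbb E(S-t)_+\ge\Phi(t)$ for all real $t$.*

*(b) The datasets are compatible if and only if $\Phi(\sum_{x>i}q_x)\le\sum_{x\le i}q_xa_x$ for $i=0,\dots,K$.*

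*(c) With this $\Phi$, the bounds of Theorems 1 and 2 are valid and sharp.*

When both sets of floors sum to one, we recover §4.1. In that case (a) is an instance of the theorem of Blackwell (1953) and Strassen (1965) on convex order, and (b) is the marginal condition of Lorentz (1949). Convex order also appears in the data combination problem of D'Haultfœuille, Gaillac and Maurel (2025). Most of our work goes into (c), which solves the optimization over $\mathcal P$ explicitly.

For the example in §1, take $a=(0.3,0.6,0.6)$ and $g=(0.15,0.85)$. The sharp intervals are:

| Information | $PNS(\{2\},\{1\})$ | $PNS(\{2,3\},\{1\})$ |
|---|---|---|
| Target dataset alone | $[0.3,\,0.6]$ | $[0,\,0.6]$ |
| Merged, $q_x=1/3$, $\rho_y=1/2$ | $[0.3,\,0.325]$ | $[0.175,\,0.325]$ |
| Merged, floors $q_x=0.3$, $\rho_y=0.45$ | $[0.3,\,0.375]$ | $[0.125,\,0.375]$ |

Only after merging can we conclude that both doses cause the side effect in some patients.

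One may also know that no other treatment, or no other level of $Y$, occurs. The next theorem describes what this knowledge adds.

**Theorem 4.** *(a) Assume (3) with $\epsilon>0$, and suppose the external population receives only trial treatments. Then $\mathcal P$ consists of the laws in Theorem 3(a) with $P(R=\mathbf 0)\le c_0$ and $P(R=\mathbf 1)\le c_1$, where*
$$c_0=1-\frac{\sum_y\rho_yg_y-\sum_xq_xa_x}{\epsilon},\qquad c_1=1-\frac{\sum_y\rho_y(1-g_y)-\sum_xq_x(1-a_x)}{\epsilon}.$$
*The bounds of Theorem 3 remain sharp if $1-a_K\le c_0$ and $a_1\le c_1$. For $K=2$, the upper bound on $PNS$ always remains sharp, and the sharp lower bound is*
$$\max\{0,\ a_x-a_{x'},\ a_x-c_1,\ 1-a_{x'}-c_0\}.$$

*(b) Let $\epsilon=0$. Suppose the target prevalence is a distribution $\rho$ on $\{0,\dots,N\}$ known only to satisfy $0<\underline\rho_y\le\rho_y\le\bar\rho_y$. Among such distributions with $\sum_y\rho_yg_y=\mu$, let $\rho^*$ minimize $\sum_y\rho_yg_y^2$. Then Theorems 1 and 2, applied with $\rho^*$, give sharp bounds for all $A$ and $B$.*

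The distribution $\rho^*$ is at its upper limit for $g_y$ inside some interval, and at its lower limit outside it.

### 4.3 Merging Experimental And Observational Datasets

**Theorem 5.** *Let both datasets record a discrete covariate $C$ that is not a descendant of $X$. Suppose the assumptions of Theorem 3 hold given each target stratum $C=c$, with floors that may depend on $c$. Let $LB_c$ and $UB_c$ be the resulting bounds. Then the following bounds are sharp:*
$$\sum_cP^T(C=c)\,LB_c\le PNS(A,B)\le\sum_cP^T(C=c)\,UB_c.$$

Theorem 6 of Sani and Mastakouri (2023) concerns the case $K=2$, $\epsilon=0$, with $Y$ independent of $C$ and both having the same distribution in the two populations.

### 4.4 Multi-Valued Outcomes

Let the target dataset now record a finite-valued outcome $W$, with invariance imposed on its potential outcomes.

**Theorem 6.** *(a) Suppose the external dataset records only a binary summary $Z=\chi(W)$, and assume (3). Fix values $o_x$ for $x\in J$, and let $A=\{x\in J:\chi(o_x)=1\}$ and $B=J\setminus A$. Put*
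$$p_x=P^T(W=o_x\mid X=x),\qquad d_x=P^T(Z=\chi(o_x),\,W\ne o_x\mid X=x).$$
*Then the following bounds are sharp:*
$$\Big(LB-\sum_{x\in J}d_x\Big)_+\le P^T(W_x=o_x\text{ for all }x\in J)\le\min\Big\{UB,\ \min_{x\in J}p_x\Big\}.$$

*(b) Suppose both datasets record $W\in\{1,2,3\}$. Deciding whether the sharp upper bound on $P^T(W_x=2,W_{x'}=2)$ exceeds a given rational number is P-hard under log-space reductions. This holds even for compatible datasets in which $X$ and $Y$ are randomized independently and uniformly.*

Our formulas consist of sorting and a bounded number of polynomial-size layers of arithmetic, minima and maxima. They can therefore be evaluated in polylogarithmic parallel time. Part (b) excludes such formulas for three-valued outcomes, unless P = NC. Related results are the NP-hardness of integer three-colour tomography (Dürr, Guiñez and Matamala 2012) and the universality of three-way transportation polytopes (De Loera and Onn 2006). Our problem has no integrality constraint, and its $(X,Y)$ margin must be uniform.

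## 5 Discussion and Future Work

**Scope of sharpness** Theorem 3 is sharp for model (3), which allows treatments outside the trial when $\epsilon>0$. If these are excluded, its bounds remain valid and Theorem 4(a) gives the exact identified set. We have not found sharp symbolic bounds for that smaller model when $K\ge3$ and an extra constraint binds.

**Finite samples** The bounds need only summary statistics, which we have treated as exact. We do not address sampling error.

**Conclusion** For a binary outcome, a single convex function carries all the information in the external dataset. It yields sharp symbolic bounds for any number of treatments, and hidden confounding and prevalence shift change only that function.

# Appendix

We prove Theorems 1 and 2 directly in model (3), with $\Phi$ given by (4). This includes §4.1, where compatibility gives $\sum_y\rho_yg_y=\mu$ and both terms of (4) equal (2). Throughout, $V$ is uniform on $[0,1]$ and $S_J=\sum_{x\in J}q_xZ_x$.

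## A Proof of Theorem 1

We first state three lemmas, proved in §G. Lemmas 7 and 8 describe $\mathcal P$, and Lemma 9 eliminates the treatments that a query does not mention.

### A.1 Constraining the Law of the Response Type

**Lemma 7.** *Let $\pi$ be a law of $R$, and let $\underline s\le\bar s$ be nondecreasing functions of $S$. The following are equivalent.*

*(i) There are nonnegative measures $\pi_y$ of mass $\rho_y$ with $\sum_y\pi_y\le\pi$ and $\int\underline s\,d\pi_y\le\rho_yg_y\le\int\bar s\,d\pi_y$.*

*(ii) For all real $t$,*
$$\mathbb E(\bar s-t)_+\ge\sum_y\rho_y(g_y-t)_+\quad\text{and}\quad\mathbb E(t-\underline s)_+\ge\sum_y\rho_y(t-g_y)_+.$$

**Lemma 8.** *A law of $R$ with means $a_x$ belongs to $\mathcal P$ if and only if $\mathbb E(S-t)_+\ge\Phi(t)$ for all $t$.*

Call a law of $R_J$ *feasible* if it is the marginal of a member of $\mathcal P$.

**Lemma 9.** *The functions $\Phi_J,\Theta_J$ are nonnegative and convex. A law of $R_J$ with means $a_x$ is feasible if and only if, for all $t$,*
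$$\mathbb E(S_J-t)_+\ge\Phi_J(t),\quad\text{or equivalently}\quad\mathbb E(t-S_J)_+\ge\Theta_J(t).\tag{5}$$
*It suffices to check (5) at the values taken by $S_J$. If $\mathcal P\ne\emptyset$, it contains the nested law $Z_x=\mathbb I(V\le a_x)$.*

### A.2 Proof of the Bounds

The law of $(Z_x,Z_{x'})$ is determined by $\theta=PNS$. Its masses at $(1,1)$, $(0,0)$ and $(0,1)$ are $a_x-\theta$, $1-a_{x'}-\theta$ and $\theta-a_x+a_{x'}$.

We need (5) only at $t\in\{0,\underline q,\bar q,q(J)\}$. At $0$ and $q(J)$ it does not involve $\theta$, so it holds by compatibility. At the other two points it reads
$$\underline q(a_x-\theta)\ge\Phi_J(\bar q),\qquad \underline q(1-a_{x'}-\theta)\ge\Theta_J(\underline q).$$
These give the upper bound and make the masses at $(1,1)$ and $(0,0)$ nonnegative. The other two masses are nonnegative exactly when $\theta\ge(a_x-a_{x'})_+$. ∎

## B Proof of Theorem 2

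For weights $0\le w_x\le q_x$ on $J$ and $r\in\{0,1\}^J$, define
$$D_w(r)=\min\{w\cdot r,\ (q-w)\cdot(\mathbf 1-r)\},\qquad F_J(w)=w\cdot a-\Phi_J(q(J)-w(J)).$$
At $t=q(J)-w(J)$ we have $q\cdot r-t=w\cdot r-(q-w)\cdot(\mathbf 1-r)$, so $(q\cdot r-t)_+=w\cdot r-D_w(r)$. Hence (5) at this $t$ is equivalent to
$$\mathbb E\,D_w(R_J)\le F_J(w).\tag{6}$$
In particular $F_J\ge0$ by compatibility. Also, $F_J$ is concave. We identify a subset $I$ with the weights $w_x=q_x\mathbb I(x\in I)$, which agrees with the notation $F_B(I)$ in Theorem 2.

### B.1 Proof for Upper Bound in Theorem 2

Given $\alpha,\beta$, let $w$ attain $H_A(\alpha)$ on $A$ and $H_B(q(B)-\beta)$ on $B$. Then $F_J(w)$ is the numerator in $UB$. On the event defining $PNS(A,B)$ we have $D_w=\min\{\alpha,\beta\}$, and elsewhere $D_w\ge0$. So (6) and the Fréchet bound give $PNS(A,B)\le UB$.

For attainment, let $\theta=UB\ge0$. Put $a'_x=a_x-\theta$ on $A$ and $a'_x=a_x$ on $B$. Since $\theta\le UB_0$, we have $0\le a'_x\le1-\theta$. For $x\in J$ define
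$$Z_x=\begin{cases}\mathbb I(V\le a'_x),&V\le1-\theta,\\ \mathbb I(x\in A),&V>1-\theta.\end{cases}$$
This law has means $a_x$ and $PNS(A,B)\ge\theta$. It remains to show that it is feasible.

Order $J$ by increasing $a'_x$, breaking ties by index. Let $t$ be a value of $S_J$. Form $w$ by filling the capacities $q_x$ in this order up to the total $q(J)-t$, and put $\alpha=w(A)$ and $\beta=q(B)-w(B)$. Then $w$ attains $H_A(\alpha)$ and $H_B(q(B)-\beta)$.

When $V\le1-\theta$, the zeros of $R_J$ form an initial segment of the order. This segment either contains the support of $w$ or is completely filled by $w$. In both cases $D_w=0$. Therefore $\mathbb E D_w=\theta\min\{\alpha,\beta\}$.

If $\min\{\alpha,\beta\}=0$, then (6) holds because $F_J\ge0$. Otherwise (6) follows from the definition of $UB$, provided that $\alpha,\beta\in\mathcal K$. There are two cases.

1. If $S_J$ takes the value $t$ on $\{V\le1-\theta\}$, then $q(J)-t$ is the weight of an initial segment. No coordinate of $w$ is partly filled, so $\alpha,\beta\in\mathcal K$.
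2. Otherwise $t=q(A)$, which means $\alpha=\beta$. At most one coordinate is partly filled, so at least one of $\alpha,\beta$ lies in $\mathcal K$. Hence both do.

By Lemma 9 the law is feasible. ∎

### B.2 Proof for Lower Bound in Theorem 2

**Lemma 10.** *For $B\neq\emptyset$, the minimum of $P(R_B=\mathbf 0)$ over $\mathcal P$ is $\Lambda_0(B)$.*

*Proof.* **Step 1: the meaning of $G_{il}$.** We claim that, for $i<l$,
$$G_{il}=\min\{F_B(I):\{b_1,\dots,b_i\}\subseteq I\subseteq B\setminus\{b_l\}\}.\tag{7}$$
Given such an $I$, keep its weights on $b_1,\dots,b_i$. Refill its remaining weight over $B\setminus\{b_1,\dots,b_i,b_l\}$ in increasing order of $x$. This preserves $w(B)$ and does not increase $w\cdot a$, so it does not increase $F_B$. The resulting weights are a convex combination of two sets in the definition of $G_{il}$. Concavity gives $F_B(I)\ge G_{il}$.

**Step 2: validity.** Fix $j\le l$, and let $I_i$ attain (7) for each $i<j$. For every $r\in\{0,1\}^B$,
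$$\Big(1-\frac{q\cdot r}{\sigma_j}\Big)_+\le\mathbb I(r=\mathbf 0)+\sum_{i<j}\Big(\frac1{\sigma_i}-\frac1{\sigma_{i+1}}\Big)D_{I_i}(r).$$
This is clear if $r=\mathbf 0$ or $q\cdot r\ge\sigma_j$. Otherwise $r_{b_l}=0$, and $r_{b_h}=1$ for some $h<j$. Then $D_{I_i}(r)\ge\min\{\sigma_h,\sigma_l\}=\sigma_h$ for $h\le i<j$. The sum is therefore at least $1-\sigma_h/\sigma_j$, which is at least the left side.

Taking expectations and using (5) and (6) gives $P(R_B=\mathbf 0)\ge\Lambda_0(B)$.

**Step 3: duality.** Let $p^*$ be the minimum. The function $\Phi_B$ is convex and piecewise linear. It lies between $(\mu_B-t)_+$ and $\mathbb E(S_B-t)_+$ for any feasible law. So it equals $\mu_B-t$ for $t\le0$ and vanishes for $t\ge q(B)$. The jumps of its slope therefore define a random variable $\tilde S\in[0,q(B)]$ with mean $\mu_B$ and
$$\Phi_B(t)=\mathbb E(\tilde S-t)_+,\qquad\Theta_B(t)=\mathbb E(t-\tilde S)_+.$$

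By Lemma 9, $p^*$ is the value of a feasible finite linear program. Its constraints are the total mass, the means, and (5) at the subset sums of $(q_x)_{x\in B}$. Strong duality gives numbers $\lambda_x$ and a convex function $\phi$ such that
$$\phi(q\cdot r)\le\mathbb I(r=\mathbf 0)+\sum_x\lambda_xq_xr_x\ \text{ for all }r,\qquad p^*=\mathbb E\phi(\tilde S)-\sum_x\lambda_xq_xa_x.\tag{8}$$
Here $\phi(s)$ is a constant plus a nonnegative combination of the functions $(s-t)_+$. Adding $cs$ to $\phi(s)$ and $c$ to every $\lambda_x$ preserves (8). So we may assume that $\lambda\ge0$ and that $\lambda_{b_l}=0$ for some $l$.

**Step 4: bounding $\phi$.** For $\tau\ge0$ let $I^\tau=\{x\in B:\lambda_x>\tau\}$. On $[0,q(B)]$ define
$$\kappa(s)=\int_0^\infty\big(s-q(B\setminus I^\tau)\big)_+\,d\tau.$$
Order $B$ by increasing $\lambda_x$, starting with $b_l$. If $r$ indicates a nonempty initial segment, then $\kappa(q\cdot r)=\sum_x\lambda_xq_xr_x\ge\phi(q\cdot r)$. Between consecutive such points $\kappa$ is affine, so convexity gives $\phi\le\kappa$ on $[\sigma_l,q(B)]$.

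By (8), $\phi(0)\le1$ and $\phi(\sigma_i)\le\lambda_{b_i}\sigma_i$. In particular $\phi(\sigma_l)\le0$. Let $\psi$ interpolate $\phi_+$ linearly at $0,\sigma_1,\dots,\sigma_l$ and vanish beyond $\sigma_l$. Then $\psi$ is convex and $\psi(0)\le1$, so
$$\psi(s)=\sum_{j\le l}\nu_j(1-s/\sigma_j)_+\quad\text{with }\nu_j\ge0,\ \ \sum_j\nu_j\le1.$$
Since $\phi\le\psi$ on $[0,\sigma_l]$ and $\psi,\kappa\ge0$, we have $\phi\le\psi+\kappa$ on $[0,q(B)]$. Also $\sum_x\lambda_xq_xa_x=\int_0^\infty\mu_{I^\tau}d\tau$. Hence (8) gives
$$p^*\le\sum_{j\le l}\nu_j\frac{\Theta_B(\sigma_j)}{\sigma_j}-\int_0^\infty F_B(I^\tau)\,d\tau.\tag{9}$$

**Step 5: conclusion.** For $i\le l$ put $\tau_i=\psi(\sigma_i)/\sigma_i\le\lambda_{b_i}$. Then $\tau_l=0$ and
$$\tau_i-\tau_{i+1}=\Big(\frac1{\sigma_i}-\frac1{\sigma_{i+1}}\Big)\sum_{i<j\le l}\nu_j\ge0.$$
For $\tau\in[\tau_{i+1},\tau_i)$, the set $I^\tau$ contains $b_1,\dots,b_i$ and omits $b_l$. So $F_B(I^\tau)\ge G_{il}$ by (7). For all other $\tau$ we use $F_B\ge0$. Substituting into (9),
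$$p^*\le\sum_{j\le l}\nu_j\Big\{\frac{\Theta_B(\sigma_j)}{\sigma_j}-\sum_{i<j}\Big(\frac1{\sigma_i}-\frac1{\sigma_{i+1}}\Big)G_{il}\Big\}\le\Lambda_0(B).$$
The last inequality uses $\sum_j\nu_j\le1$ and $\Lambda_0(B)\ge\Theta_B(\sigma_1)/\sigma_1\ge0$. ∎

The model is symmetric in the two outcome labels, so the minimum of $P(R_A=\mathbf 1)$ is $\Lambda_1(A)$. This settles the cases where $A$ or $B$ is empty. In general, the union bound gives $PNS(A,B)\ge LB$.

For attainment, take a feasible law of $R_J$ with $P(R_A=\mathbf 1)=u$ and a second one with $P(R_B\ne\mathbf 0)=v$. Suppose $v\le u$. Draw $R_A$ from the first law and $R_B$ from the second, coupled so that $R_B\ne\mathbf 0$ implies $R_A=\mathbf 1$. Then $PNS(A,B)=u-v$. The new law satisfies (5):

1. For $t\ge q(A)$, we have $(S_J-t)_+=(q(A)+S_B-t)_+$. Its mean is at least that of $(S_J-t)_+$ under the second law.
2. For $t\le q(A)$, we have $(t-S_J)_+=(t-S_A)_+$. Its mean is at least that of $(t-S_J)_+$ under the first law.

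Since $\mathcal P$ is convex and contains the nested law, $u$ can be any point of $[\Lambda_1(A),\min_Aa_x]$, and $v$ any point of $[\max_Ba_x,1-\Lambda_0(B)]$.

If $\Lambda_1(A)\ge1-\Lambda_0(B)$, these two values of $u,v$ attain $LB$. Otherwise $LB=0$. If then $\min_Aa_x\le\max_Ba_x$, the nested law attains $0$. In the remaining case the two intervals intersect, and we take $u=v$. ∎

## C Proof of Theorem 3

Part (a) is Lemma 8. For (b), apply Lemma 9 with $J=\emptyset$. The only value of $S_\emptyset$ is $0$, so compatibility is equivalent to $\Phi_\emptyset(0)\le0$, which is the stated condition. Part (c) was proved in §A and §B. ∎

## D Proof of Theorem 4

**(a)** Put $\underline s=S+\epsilon\,\mathbb I(R=\mathbf 1)$ and $\bar s=S+\epsilon\,\mathbb I(R\ne\mathbf 0)$. With only trial treatments available, $\underline s\le P^E(Z=1\mid Y,R)\le\bar s$. The two extremes arise when the probability $\epsilon$ goes to a treatment with the smallest or the largest $Z_x$. Mixing these rules within each level of $Y$ gives every intermediate mean. The proof of Lemma 8, with these rules in place of the extra treatment, therefore shows that $\mathcal P$ is described by Lemma 7(ii) for this $\underline s,\bar s$.

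These conditions imply those of Theorem 3(a), since $S\le\underline s\le\bar s\le S+\epsilon$. Conversely, for $t\ge\epsilon$ we have $(\bar s-t)_+=(S+\epsilon-t)_+$. The function $\mathbb E(\bar s-t)_+$ is affine on $[0,\epsilon]$ and has slope $-1$ for $t<0$. The function $\sum_y\rho_y(g_y-t)_+$ is convex with slopes at least $-1$. So the only new requirement in the first family of inequalities is at $t=0$, where it reads $P(R=\mathbf 0)\le c_0$. By symmetry, the second family adds only $P(R=\mathbf 1)\le c_1$.

The remaining claims follow from $P(R=\mathbf 0)\le1-a_K$, $P(R=\mathbf 1)\le a_1$, and the parameterization in §A.2.

**(b)** The identified set is the union of the sets of §4.1 over the allowed $\rho$ with $\sum_y\rho_yg_y=\mu$. By Lemma 8, it suffices to show that $\rho^*$ minimizes (2) for every $t$.

Complementary slackness gives a monic quadratic $p$ with $\rho^*_y=\bar\rho_y$ where $p(g_y)<0$, and $\rho^*_y=\underline\rho_y$ where $p(g_y)>0$. If $p$ has no real root, then $\rho^*=\underline\rho$ is the only allowed distribution.

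Otherwise let $\phi(s)=(s-t)_+$. Let $\ell$ be the chord of $\phi$ through the roots of $p$, or a supporting line at a double root. For every allowed $\rho$ and every $y$, we have $(\rho_y-\rho^*_y)(\phi-\ell)(g_y)\ge0$. Since $\rho$ and $\rho^*$ give $\ell$ the same mean, summing over $y$ proves the claim. ∎

## E Proof of Theorem 5

Averaging the conditional bounds proves validity. For either endpoint, choose an attaining pair of SCMs in each stratum. Draw $C$ from its observed distribution in each population, and then use the pair belonging to that stratum. The resulting models satisfy the assumptions, reproduce both datasets, and attain the endpoint. ∎

## F Proof of Theorem 6

### F.1 Proof of Part (a)

Let $\mathcal E$ be the event defining $PNS(A,B)$. The queried event is $\mathcal E$ with the events $\{Z_x=\chi(o_x),W_x\ne o_x\}$ removed. It is also contained in each $\{W_x=o_x\}$. This gives both bounds.

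For attainment, start from models attaining $LB$ or $UB$. Refine each $Z_x$ to a variable $W_x$ with the observed target marginal, using the same randomized function of $R$ in both populations. This leaves the external data unchanged. Within $\{Z_x=\chi(o_x)\}$, which contains $\mathcal E$, the event $\{W_x=o_x\}$ may be any subset of mass $p_x$.

For the lower bound, place the removed events end to end in $\mathcal E$ until they are used up or $\mathcal E$ is covered. For the upper bound, let all the events $\{W_x=o_x\}$ contain one subset of $\mathcal E$ of mass $\min\{UB,\min_xp_x\}$. ∎

### F.2 Proof of Part (b)

We reduce from evaluating a circuit of AND and NOT gates, which is P-complete (Ladner 1975). Encoding line sums by polynomials is a standard device of discrete tomography (Hajdu and Tijdeman 2001). Notation in this subsection is local.

**Step 1: a linear system.** We may assume each AND gate has distinct inputs. Use a variable $v_*$ and one variable per node of the circuit, and impose:

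- $v_g=v_*$ at a true input, and $v_g=0$ at a false input;
- $v_g+v_h=v_*$ if $g$ is the negation of $h$;
- $v_g\le v_h$, $v_g\le v_{h'}$ and $v_h+v_{h'}-v_g\le v_*$ if $g$ is the conjunction of $h,h'$.

By induction, the nonnegative solutions are those in which $v_g$ is $v_*$ times the truth value of $g$. Add slack variables and number the output first. We obtain $M\in\{0,\pm1\}^{m\times n}$ such that the circuit is true exactly when some $v\ge0$ has $Mv=0$ and $v_1>0$.

**Step 2: polynomials.** For integers $c<c'$ and $c<c''$, put
$$[c,c',c'']=\zeta^c-\zeta^{c'}-\zeta^{c''}+\zeta^{c'+c''-c}.$$
This polynomial is divisible by $(1-\zeta)^2$. Let $\Omega=4mn+m$. Enumerate the integers in $[2mn+m,\Omega)$ as $h(j,i)$, where $1\le j\le n$ and $i\in\{1,\dots,2m\}$ is read cyclically. Set $c(j,2k)=k$ if $M_{kj}=1$, and $c(j,2k-1)=k$ if $M_{kj}=-1$. Set all other $c(j,i)$ to $0$. Consider the list
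$$[c(j,i),h(j,i),h(j,i+1)],\qquad[0,\Omega,\Omega],\qquad[c,c+1,c+1]\quad(\Omega\le c\le2\Omega-2).$$
A *relation* is a vanishing linear combination of this list. Write $u_{ji}$ for its coefficients on the first family, and $v_j=u_{j,2m}$. We claim that the vectors $v$ so obtained are exactly the solutions of $Mv=0$.

In the first family, the fourth exponent lies in $[\Omega,2\Omega]$. So the coefficients of the $\zeta^{h(j,i)}$ force $u_{ji}=(-1)^iv_j$. The coefficients of $\zeta,\dots,\zeta^m$ then give $Mv=0$.

Conversely, given $Mv=0$, choose these $u_{ji}$ and cancel the constant term using $[0,\Omega,\Omega]$. What remains has degree at most $2\Omega$ and is divisible by $\zeta^\Omega(1-\zeta)^2$. The third family, whose members are $\zeta^c(1-\zeta)^2$, cancels it.

**Step 3: points in the plane.** If $[c,c',c'']$ is the $k$th polynomial of the list, draw the rectangle with corners
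$$(s,t)\in\{3\Omega k+c,\ 3\Omega k+c'\}\times\{-3\Omega k,\ -3\Omega k+c''-c\}.$$
Let $\mathcal Y$ be the set of all corners. A *line* of type 1, 2 or 3 is a level set of $t$, $s$ or $s+t$, respectively.

Different rectangles share no line of type 1 or 2, and the values of $s+t$ at a rectangle's corners are the exponents of its polynomial. Thus a weighting of $\mathcal Y$ sums to zero on every line exactly when two conditions hold:

1. On each rectangle it has a value $u$ at the lower left and upper right corners, and $-u$ at the other two.
2. These values $u$ form a relation.

**Step 4: the datasets.** The levels of $Y$ are the corners. The treatments are the corners and one more element $x'$. Let $x$ be the lower left corner of the rectangle with coefficient $u_{1,2m}$.

Give the corner $(s,t)$ the vector $\xi=(s,-t,0)$. Put $\xi_{x'}=(s_x+t_x+\frac12,0,-\Omega')$, where $\Omega'$ exceeds $|t|$ at every corner. Call an outcome *allowed* at treatment $i$ and level $y$ if it indexes a largest coordinate of $\xi_i-\xi_y$. There are three kinds of pairs:

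- At $(y,y)$, all three outcomes are allowed.
- Two distinct corners on a line of type $z$ have exactly one order $(i,y)$ at which two outcomes are allowed, namely those other than $z$. Call this pair an *arc* of type $z$. Arcs of type 1 point to the right.
- At every other pair, exactly one outcome is allowed. At $(x',y)$ it is 2 precisely when $s_y+t_y>s_x+t_x$.

*Mark* the bottom arc of each rectangle with coefficient $u_{j,2m}$. Let $f^0(i,y)$ be the point mass at outcome 3 on marked arcs, and the uniform law on the allowed outcomes elsewhere. Generate both datasets from $P(W\mid X,Y)=f^0$, with $X,Y$ independent and uniform. They are compatible by construction.

**Step 5: the compatible kernels.** A kernel $f$ reproduces the datasets exactly when it has the row and column sums of $f^0$. These sums determine $\sum_{i,y}f(i,y)\cdot(\xi_i-\xi_y)$, and $f^0$ maximizes each term. So $f$ also uses only allowed outcomes.

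With $e_z$ the unit vectors, put $\delta_1=e_2-e_3$, $\delta_2=e_3-e_1$ and $\delta_3=e_1-e_2$. On an arc of type $z$, the difference $f-f^0$ is a multiple of $\delta_z$. Call this multiple the *flow* on the arc. It is nonnegative on marked arcs.

Let $\omega_z(i)$ be the net outflow from corner $i$ along arcs of type $z$. Subtracting column $i$ of $f-f^0$ from row $i$ gives $\sum_z\omega_z(i)\delta_z=0$, so $\omega_1=\omega_2=\omega_3$. This common weighting sums to zero on every line. By Steps 2 and 3, the flows $v_j$ on the marked arcs satisfy $v\ge0$ and $Mv=0$.

Conversely, any such $v$ gives a weighting with zero line sums. Any two corners on a line are joined by an arc, so on each line the weighting is the net outflow of some signed flow. The marked arcs receive $v_j$. Choose the entries of $f-f^0$ at the pairs $(y,y)$ to make the row sums zero. The column sums then vanish because $\delta_1+\delta_2+\delta_3=0$. After scaling $f-f^0$ by a small positive number, $f$ is a kernel.

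Finally, $W_{x'}$ is determined by $Y$, so every model with kernel $f$ has
$$P^T(W_x=2,W_{x'}=2)=\frac1{|\mathcal Y|}\sum_{y:\,s_y+t_y>s_x+t_x}f(x,y)_2.$$
The sum excludes $(x,x)$ and arcs of type 3, and arcs of type 2 do not affect outcome 2. The only arc of type 1 at $x$ carries the flow $v_1$. The probability therefore equals its value under $f^0$ plus $v_1/|\mathcal Y|$. Its sharp upper bound exceeds the value under $f^0$ exactly when the circuit is true. All coordinates are polynomially bounded, and the construction can be carried out in logarithmic space. ∎

## G Proofs For Auxiliary Lemmas

**Proof of Lemma 7.** The lemma is an interval version of the Blackwell–Strassen theorem. For $\underline s=\bar s$, compare the extended convex order of Beiglböck and Juillet (2016). We give a direct proof.

Jensen's inequality for each $\pi_y/\rho_y$ shows that (i) implies (ii).

Assume (ii). Consider the vectors $v$ such that $\int\underline s\,d\pi_y\le v_y\le\int\bar s\,d\pi_y$ for some measures $\pi_y$ of mass $\rho_y$ with $\sum_y\pi_y\le\pi$. They form a polytope, and we must show that it contains $(\rho_yg_y)_y$. By separation, it suffices to find, for each real vector $\omega$, a point $v$ in it with $\sum_y\omega_y(v_y-\rho_yg_y)\ge0$.

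Realize $R$ as a function of $V$ with $S$ nonincreasing. Give the levels disjoint subintervals of $[0,1]$ of lengths $\rho_y$. Pack those with $\omega_y>0$ from the left in decreasing order of $\omega_y$, and the others from the right in increasing order. Let $\pi_y$ be the image under $R$ of Lebesgue measure on the interval of $y$. Take $v_y=\int\bar s\,d\pi_y$ if $\omega_y>0$, and $v_y=\int\underline s\,d\pi_y$ otherwise.

For $\tau>0$, the levels with $\omega_y>\tau$ fill an interval $[0,u]$. If $t$ is the value of $\bar s$ at $V=u$, then
$$\sum_{\omega_y>\tau}v_y=tu+\mathbb E(\bar s-t)_+\ge tu+\sum_{\omega_y>\tau}\rho_y(g_y-t)=\sum_{\omega_y>\tau}\rho_yg_y.$$
Likewise, the second inequality in (ii) gives $\sum_{\omega_y<-\tau}v_y\le\sum_{\omega_y<-\tau}\rho_yg_y$. Integrating both over $\tau>0$ proves the claim. ∎

**Proof of Lemma 8.** Since $\mathbb E(t-S)_+=\mathbb E(S-t)_++t-\mu$, the stated condition is Lemma 7(ii) with $\underline s=S$ and $\bar s=S+\epsilon$.

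*Necessity.* The floors give
$$P^E(Z=1\mid Y,R)\ge S,\qquad P^E(Z=0\mid Y,R)\ge1-\epsilon-S.$$
By invariance, $g_y-\epsilon\le\mathbb E^T[S\mid Y=y]\le g_y$. So the measures $\pi_y=\rho_yP^T(R\in\cdot\mid Y=y)$ satisfy Lemma 7(i).

*Sufficiency.* Take $\pi_y$ from Lemma 7(i). Let the outcome be read from an exogenous random table, independent of $(X,Y)$, with one row per level and one column per treatment. Row $y$ has law $\pi_y/\rho_y$.

If $\sum_y\rho_y<1$, add a level whose row has law proportional to $\pi-\sum_y\pi_y$. If $\epsilon>0$, add a treatment whose entry in row $y\le N$ equals 1 with probability
$$\epsilon^{-1}\Big(g_y-\rho_y^{-1}\int S\,d\pi_y\Big)\in[0,1].$$

In the target population, draw $Y$ with probabilities $\rho_y$, put the remainder on the extra level, and draw $X$ independently as in the trial. In the external population, draw $Y$ from its observed law and $X$ independently with probabilities $q_x$, putting the remainder on the extra treatment. These models satisfy invariance and (3), reproduce both datasets, and give $R$ the target law $\pi$. ∎

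**Proof of Lemma 9.** By (4), $\Phi$ is convex, has slopes in $[-1,0]$, and is at least $(\mu-t)_+$. So $\Phi_J$ is convex with slopes in $[-1,0]$. The terms $i=0$ and $i=K$ give $\Phi_J\ge0$ and $\Theta_J\ge0$. The two forms of (5) are equivalent because $\mathbb ES_J=\mu_J$.

The difference $\mathbb E(S_J-t)_+-\Phi_J(t)$ is concave between consecutive values of $S_J$. It is nonincreasing below the smallest value and nondecreasing above the largest. So it suffices to check (5) at these values. This applies in particular to the full set of treatments, for which $\Phi_J=\Phi$.

For each $i$, with $I=\{x\notin J:x>i\}$, we have the pointwise inequality
$$(S-t-q(I))_+\le(S_J-t)_++\sum_{x\notin J,\,x\le i}q_xZ_x.\tag{10}$$
Taking expectations and using Lemma 8 shows that (5) is necessary.

For sufficiency we use a comonotone coupling (see Dhaene et al. 2002). Realize $R_J$ as a function of $V$ with $S_J$ nonincreasing, and put $Z_x=\mathbb I(V\le a_x)$ for $x\notin J$. The value of $S$ at $V=v$ is $t+q(I)$, where $t=S_J(v)$ and $I=\{x\notin J:a_x\ge v\}$. This $I$ has the form used in (10).

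For these $t$ and $I$, (10) is an equality. Indeed, when $V\le v$ we have $S_J\ge t$ and $R_I=\mathbf 1$, and when $V>v$ both sides vanish. Hence (5) and the definition of $\Phi_J$ give
$$\mathbb E(S-t-q(I))_+\ge\Phi(t+q(I)).$$
This holds at every value of $S$, so the law belongs to $\mathcal P$ by Lemma 8. For $J=\emptyset$, the construction is the nested law. ∎
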